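\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bfemph}[1]{\textbf{\textit{#1}}}
\newcommand{\FM}{F_{\mathrm{MPO}}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{A short proof of the error bound for the interpolative\\ Fourier matrix product operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Lindsey used Chebyshev-Lobatto interpolation to approximate the discrete Fourier transform of size $2^n$ by an explicit matrix product operator (MPO), and they bounded its entrywise error. We give a shorter and more elementary proof of their theorem. Each entry of the Fourier matrix is a value of a product of $n$ plane waves in one real variable. The MPO forms the same product, but interpolates on a shrinking dyadic interval between one factor and the next. This description removes the bitwise phase calculations from the proof. Rolle's theorem replaces the complex-analytic estimate of the interpolation error and gives a smaller bound. The same description yields their MPO representation of the approximate quantum Fourier transform in a few lines.
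\end{abstract}

\section{Introduction}

The quantum Fourier transform (QFT) on $n$ qubits is, up to normalization and a sign convention, the discrete Fourier transform (DFT) of size $N=2^n$. When its input and output bits are listed in opposite orders, it is close to a matrix product operator (MPO) of small bond dimension~\cite{CSW}. It can therefore be applied cheaply to a vector stored as a low-rank tensor train.

Chen and Lindsey~\cite{CL} found such an MPO in closed form, using interpolation at $K+1$ Chebyshev-Lobatto points. Their main theorem~\cite[Theorem~4]{CL} bounds its entrywise error by $(1+\Lambda_K+\dots+\Lambda_K^{n-2})E_K$. Here $\Lambda_K$ is the Lebesgue constant and $E_K$ is the worst interpolation error for a plane wave of frequency at most one, and the theorem includes explicit bounds for both. The construction is also explained in the lecture notes~\cite[Section~10.8.1]{WHG}. Dong and Fan~\cite[Section~9.1]{DF} have since obtained operator-norm estimates for a different MPO, built from Taylor coefficients.

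Most of the work behind the theorem in~\cite{CL} lies in two places. First, the Fourier phase is expanded as a double sum over pairs of bits. This sum is split and regrouped to show that attaching a core nearly carries each member of an auxiliary family of tensors to the next. Second, $E_K$ is estimated by continuing the plane wave to a Bernstein ellipse, applying the convergence theorem for Chebyshev interpolation of analytic functions, and choosing the size of the ellipse.

We give a proof that needs neither step. The $(s,t)$ entry of the DFT is the value of $e^{-2\pi itx}$ at $x=s/N$, and the binary digits of $t$ factor this function into plane waves $w_1,\dots,w_n$. Let $I_m$ be interpolation on the dyadic interval of length $2^{-m}$ selected by the leading $m$ digits of $s$. The exact and approximate entries are then
\begin{equation}\label{eq:idea}
F=(w_n\cdots w_2\,w_1)(s/N),\qquad
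\FM=(w_nI_{n-1}\cdots I_2\,w_2\,I_1\,w_1)(s/N),
\end{equation}
where each $I_m$ acts on everything to its right. The second formula can be read off the cores. The partial product $w_m\cdots w_1$ makes less than one oscillation on the $m$-th interval, so the error bound follows from the triangle inequality. We estimate $E_K$ by the remainder formula for Lagrange interpolation, which has no parameter to choose.

The ingredients have precedents. Lindsey~\cite[Section~4.1]{Lin} interprets the polynomial factor of the core as interpolation from a dyadic interval to one of its halves. Alternating interpolation on nested intervals with multiplication by oscillatory factors is the mechanism of the butterfly algorithm~\cite{CDY}; see~\cite{KM,BBM} for error analyses, and compare~\eqref{eq:idea} with~\cite[Eq.~(1.12)]{BBM}. Finer stability estimates for iterated interpolation, which we do not need, are developed in~\cite{BBM,Boe}. Our last step is the same scalar recursion as in~\cite{CL}. What we add is the exact identification~\eqref{eq:idea} of this MPO and the elementary proof that results.

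Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:interp} bounds $E_K$. Section~\ref{sec:dyadic} establishes~\eqref{eq:idea}, and Section~\ref{sec:error} proves the theorem. The classical bound on $\Lambda_K$ is quoted without proof in~\cite{CL}. A reader who is content to quote it may skip Section~\ref{sec:lebesgue}, where we prove it for completeness. Section~\ref{sec:aqft} applies~\eqref{eq:idea} to the approximate QFT.

\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$ and $N=2^n$. For bit strings $\sigma_{1:n},\tau_{1:n}\in\{0,1\}^n$, the \bfemph{DFT tensor} is
\[
F(\sigma_{1:n},\tau_{1:n})=e^{-2\pi ist/N},\qquad
s=\sum_{k=1}^n2^{n-k}\sigma_k,\quad t=\sum_{k=1}^n2^{k-1}\tau_k.
\]
We write $\|\cdot\|_\infty$ for the largest modulus of an entry of a tensor, and $\|\cdot\|_J$ for the supremum norm of a function on an interval $J$.

For $K\ge1$, the \bfemph{Chebyshev-Lobatto nodes} are $c^\alpha=\frac12(1-\cos(\pi\alpha/K))$, $\alpha=0,\dots,K$. In particular $c^0=0$. Let $P^\alpha$ be the real polynomial of degree $K$ with $P^\alpha(c^\beta)=\delta_{\alpha\beta}$, and let $If=\sum_\alpha f(c^\alpha)P^\alpha$. With $f_y(x)=e^{-2\pi ixy}$, the \bfemph{Lebesgue constant} and the \bfemph{plane wave error} are
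\[
\Lambda_K=\max_{x\in[0,1]}\sum_{\alpha=0}^K|P^\alpha(x)|,\qquad
E_K=\max_{y\in[0,1]}\|f_y-If_y\|_{[0,1]}.
\]
Thus $\Lambda_K\ge1$ and $\|If\|_{[0,1]}\le\Lambda_K\|f\|_{[0,1]}$.

The \bfemph{interpolative MPO} of~\cite{CL} has bond dimension $K+1$ and entries
\[
\FM(\sigma_{1:n},\tau_{1:n})=A_{\mathrm L}(\sigma_1,\tau_1)\,A(\sigma_2,\tau_2)\cdots A(\sigma_{n-1},\tau_{n-1})\,A_{\mathrm R}(\sigma_n,\tau_n).
\]
Its \bfemph{cores} are the row vector, matrix and column vector given for $0\le\alpha,\beta\le K$ by
\begin{equation}\label{eq:cores}
\begin{gathered}
A_{\mathrm L}^\beta(\sigma,\tau)=e^{-\pi i(\sigma+c^\beta)\tau},\qquad
A^{\alpha\beta}(\sigma,\tau)=P^\alpha\Big(\frac{\sigma+c^\beta}{2}\Big)e^{-\pi i(\sigma+c^\beta)\tau},\\
A_{\mathrm R}^\alpha(\sigma,\tau)=A^{\alpha0}(\sigma,\tau).
\end{gathered}
\end{equation}
(For $n=1$ the single core $A_{\mathrm L}^0$ equals $F$, and there is no error.)

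\section{Interpolation bound}\label{sec:interp}

We begin with the error of a single interpolation.

\begin{prop}\label{prop:E}
For every $K\ge1$,
\[
E_K\le\frac{4(\pi/2)^{K+1}}{(K+1)!}.
\]
\end{prop}

\begin{proof}
Let $\omega(x)=\prod_{\alpha=0}^K(x-c^\alpha)$. For a smooth real function $u$ and $x\in[0,1]$, the classical remainder formula gives a point $\xi\in[0,1]$ with
\[
u(x)-Iu(x)=\frac{u^{(K+1)}(\xi)}{(K+1)!}\,\omega(x).
\]
(If $x$ is not a node, choose $C$ so that $u-Iu-C\omega$ vanishes at $x$, and apply Rolle's theorem repeatedly to its $K+2$ zeros.) Taking $u=\operatorname{Re}(\lambda f_y)$ and maximizing over $|\lambda|=1$, we get
\[
|f_y(x)-If_y(x)|\le\frac{(2\pi)^{K+1}}{(K+1)!}\,|\omega(x)|.
\]
Put $x=\frac12(1-\cos\theta)$. The function $\sin\theta\sin K\theta=\frac12[\cos(K-1)\theta-\cos(K+1)\theta]$ vanishes at every node. It is a polynomial in $x$ of degree $K+1$, with leading coefficient $\pm\frac12\cdot2^K\cdot2^{K+1}=\pm4^K$. Hence it equals $\pm4^K\omega(x)$, and $|\omega(x)|\le4^{-K}$.
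\end{proof}

\section{Dyadic form of the construction}\label{sec:dyadic}

Fix one entry $(\sigma_{1:n},\tau_{1:n})$. The digits of $s$ determine nested intervals $J_m$, and the digits of $t$ determine plane waves $w_m$:
\[
a_m=\sum_{k=1}^m2^{-k}\sigma_k,\qquad J_m=[a_m,\,a_m+2^{-m}],\qquad w_m(x)=e^{-2\pi i\,2^{m-1}\tau_mx}.
\]
Here $a_0=0$ and $a_n=s/N$. Moving the nodes and the operator $I$ from $[0,1]$ to $J_m$ gives
\[
x_m^\alpha=a_m+2^{-m}c^\alpha,\qquad
(I_mh)(x)=\sum_{\alpha=0}^Kh(x_m^\alpha)\,P^\alpha\big(2^m(x-a_m)\big).
\]
In these terms, a core performs one interpolation followed by one multiplication.

\begin{prop}\label{prop:entry}
Define functions $h_m$ on $J_m$ by $h_1=w_1$ and $h_m=w_m\,I_{m-1}h_{m-1}$ for $2\le m\le n$. Then
\[
\FM(\sigma_{1:n},\tau_{1:n})=h_n(s/N).
\]
\end{prop}

\begin{proof}
We have $2^{m-1}(x_m^\beta-a_{m-1})=(\sigma_m+c^\beta)/2$, and $2^{m-1}a_{m-1}$ is an integer. So at site $m$ the exponential in~\eqref{eq:cores} is $w_m(x_m^\beta)$, and the factor $P^\alpha$ is the weight that $I_{m-1}$ uses at the point $x_m^\beta$. That is,
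\[
A_{\mathrm L}^\beta(\sigma_1,\tau_1)=h_1(x_1^\beta),\qquad
\sum_{\alpha=0}^Kh_{m-1}(x_{m-1}^\alpha)\,A^{\alpha\beta}(\sigma_m,\tau_m)=h_m(x_m^\beta).
\]
Multiply the cores from left to right. The last one selects $\beta=0$, and $x_n^0=s/N$.
\end{proof}

\begin{rem}\label{rem:general}
Nothing specific to Chebyshev interpolation was used. Proposition~\ref{prop:entry} holds for the cores~\eqref{eq:cores} built from any finite list of nodes in $[0,1]$ with $c^0=0$ and any functions $P^\alpha$ on $[0,1]$.
\end{rem}

\section{Error bound}\label{sec:error}

We can now prove the theorem of Chen and Lindsey.

\begin{thm}\label{thm:main}
For $n\ge2$ and $K\ge1$, the MPO with the Chebyshev-Lobatto cores~\eqref{eq:cores} satisfies
\begin{equation}\label{eq:main}
\|\FM-F\|_\infty\le\frac{\Lambda_K^{n-1}-1}{\Lambda_K-1}\,E_K\le(n-1)\Lambda_K^{n-2}E_K,
\end{equation}
where the quotient means $n-1$ if $\Lambda_K=1$. Moreover,
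\begin{equation}\label{eq:constants}
\Lambda_K\le1+\frac2\pi\log(K+1),\qquad
E_K\le\frac{4(\pi/2)^{K+1}}{(K+1)!}\le\frac{4(\pi/2)^{K+1}e^KK^{-K}}{K-\pi/2},
\end{equation}
where the last inequality, and only that one, requires $K\ge2$.
\end{thm}

\begin{rem}
The last expression in~\eqref{eq:constants} is the bound on $E_K$ given in~\cite{CL}. It is stated there for $K\ge1$, but it is negative at $K=1$, so that case must be excluded. The factorial bound covers $K=1$, and for $K\ge2$ Stirling's formula shows that it is smaller by a factor of at least $\sqrt{2\pi K}$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an entry and let $g_m=w_m\cdots w_1$. This is a plane wave of frequency $\sum_{k\le m}2^{k-1}\tau_k$, so $g_n(s/N)$ is the exact entry of $F$. The frequency is less than $2^m$. Hence, when $J_m$ is rescaled to $[0,1]$, the function $g_m$ becomes a unimodular constant times some $f_y$ with $y\in[0,1]$, and $\|I_mg_m-g_m\|_{J_m}\le E_K$. On $J_{m+1}\subset J_m$ we have
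\[
h_{m+1}-g_{m+1}=w_{m+1}\big[I_m(h_m-g_m)+(I_mg_m-g_m)\big].
\]
Since $|w_{m+1}|=1$, the errors $\ve_m=\|h_m-g_m\|_{J_m}$ satisfy $\ve_1=0$ and $\ve_{m+1}\le\Lambda_K\ve_m+E_K$. Thus $\ve_n\le(1+\Lambda_K+\dots+\Lambda_K^{n-2})E_K$, and Proposition~\ref{prop:entry} gives~\eqref{eq:main}.

The bounds on $E_K$ follow from Proposition~\ref{prop:E} and $e^K\ge K^K/K!$. The bound on $\Lambda_K$ is classical~\cite[Chapter~15]{Tre}, and a proof follows in Section~\ref{sec:lebesgue}.
\end{proof}

\subsection{The Lebesgue constant}\label{sec:lebesgue}

We compare with trigonometric interpolation at $2K$ equally spaced points. This comparison and the resulting cotangent sum~\eqref{eq:cot} are classical; see Ehlich and Zeller~\cite{EZ}.

The trigonometric polynomial
\[
D(\theta)=\frac1{2K}\Big(1+2\sum_{k=1}^{K-1}\cos k\theta+\cos K\theta\Big)=\frac{\sin K\theta}{2K}\cot\frac\theta2
\]
equals $1$ at $0$ and vanishes at the other multiples of $\pi/K$ modulo $2\pi$. For $x=\frac12(1-\cos\theta)$ we therefore have $P^\alpha(x)=D(\theta-\pi\alpha/K)+D(\theta+\pi\alpha/K)$, with the second term omitted if $\alpha\in\{0,K\}$. Indeed, the right side is even in $\theta$, hence a polynomial in $x$ of degree at most $K$, and it has the required values at the nodes. Consequently
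\[
\sum_{\alpha=0}^K|P^\alpha(x)|\le L(\theta):=\sum_{j=1-K}^{K}|D(\theta-\pi j/K)|.
\]
Let $\phi_j=(2j+1)\pi/(4K)$. Since $L$ is continuous with period $\pi/K$, it suffices to take $\theta=2(\phi_0+\delta)$ with $|\delta|<\phi_0$. Pairing the terms with indices $-j$ and $j+1$ gives
\[
L(\theta)=\frac{\cos2K\delta}{2K}\sum_{j=0}^{K-1}\big[\cot(\phi_j+\delta)+\cot(\phi_j-\delta)\big]
=\frac1K\sum_{j=0}^{K-1}\frac{\cos2K\delta}{q_j}\cot\phi_j,
\]
where $q_j=1-\sin^2\delta/\sin^2\phi_j\in(0,1]$. Now $\cos2K\delta=q_0\cdots q_{K-1}$, because both sides are polynomials of degree $K$ in $\sin^2\delta$ with the same $K$ distinct roots and the same value at $0$. So $\cos2K\delta\le q_j$ for each $j$, and
\begin{equation}\label{eq:cot}
\Lambda_K\le\frac1K\sum_{j=0}^{K-1}\cot\phi_j.
\end{equation}
For the first term use $\cot\phi_0\le1/\phi_0$. For $j\ge1$, convexity bounds $\cot\phi_j$ by the mean of $\cot$ over $[\phi_j-\phi_0,\phi_j+\phi_0]$. Finally, $\sin z\ge z-z^3/6$ gives $\sin\frac{\pi}{2K}\ge\frac{\pi}{2(K+1)}$. Hence
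\[
\Lambda_K\le\frac4\pi+\frac2\pi\int_{\pi/(2K)}^{\pi/2}\cot z\,dz
=\frac4\pi-\frac2\pi\log\sin\frac\pi{2K}
\le\Big(\frac4\pi+\frac2\pi\log\frac2\pi\Big)+\frac2\pi\log(K+1).
\]
The constant in parentheses is $0.985\ldots<1$. \qed

\section{Connection to the approximate QFT}\label{sec:aqft}

For $0\le b\le n-1$, Coppersmith's approximate QFT~\cite{Cop} has entries
\[
F_{n,b}(\sigma_{1:n},\tau_{1:n})=\exp\Big(-\pi i\sum_{l=1}^n\ \sum_{k=1}^{\min(n,\,l+b)}2^{l-k}\sigma_k\tau_l\Big).
\]
Chen and Lindsey show by a separate calculation that it arises from piecewise constant interpolation~\cite[Theorem~5]{CL}. This too follows from Proposition~\ref{prop:entry}.

\begin{thm}
Let $n\ge2$ and $0\le b\le n-1$. For $0\le\alpha\le K=2^b-1$, take $c^\alpha=2^{-b}\alpha$ and let $P^\alpha$ be the indicator function of $[c^\alpha,c^\alpha+2^{-b})$. Then the MPO with cores~\eqref{eq:cores} equals $F_{n,b}$.
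\end{thm}

\begin{proof}
Proposition~\ref{prop:entry} applies by Remark~\ref{rem:general}. For $x\in[a_m,a_m+2^{-m})$, the value $(I_mh)(x)$ is now the value of $h$ at the truncation of $x$ to $m+b$ binary digits. Set $a_j=a_n$ for $j>n$. Then $h_m(a_{m+b})=w_m(a_{m+b})\,h_{m-1}(a_{m-1+b})$ for $2\le m\le n$, so
\[
\FM(\sigma_{1:n},\tau_{1:n})=h_n(a_{n+b})=\prod_{l=1}^nw_l(a_{l+b})=F_{n,b}(\sigma_{1:n},\tau_{1:n}).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{CSW} J.~Chen, E.~M. Stoudenmire and S.~R. White, Quantum Fourier transform has small entanglement, \emph{PRX Quantum} 4 (2023), 040318.

\bibitem{CL} J.~Chen and M.~Lindsey, Direct interpolative construction of the discrete Fourier transform as a matrix product operator, arXiv:2404.03182 (2024).

\bibitem{WHG} X.~Waintal, C.-H. Huang and C.~W. Groth, Who can compete with quantum computers? Lecture notes on quantum inspired tensor networks computational techniques, arXiv:2601.03035 (2026).

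\bibitem{DF} Z.~Dong and X.~Fan, Conditional and unconditional superlinear gate lower bounds for the quantum Fourier transform, arXiv:2612.20597 (2026).

\bibitem{Lin} M.~Lindsey, Multiscale interpolative construction of quantized tensor trains, arXiv:2311.12554 (2023).

\bibitem{CDY} E.~Cand\`es, L.~Demanet and L.~Ying, A fast butterfly algorithm for the computation of Fourier integral operators, \emph{Multiscale Model. Simul.} 7 (2009), 1727--1750.

\bibitem{KM} S.~Kunis and I.~Melzer, A stable and accurate butterfly sparse Fourier transform, \emph{SIAM J. Numer. Anal.} 50 (2012), 1777--1800.

\bibitem{BBM} S.~B\"orm, C.~B\"orst and J.~M. Melenk, An analysis of a butterfly algorithm, arXiv:1703.01941 (2017).

\bibitem{Boe} S.~B\"orm, On iterated interpolation, arXiv:2109.04330 (2021).

\bibitem{Tre} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, extended edition, SIAM, Philadelphia, 2019.

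\bibitem{EZ} H.~Ehlich and K.~Zeller, Auswertung der Normen von Interpolationsoperatoren, \emph{Math. Ann.} 164 (1966), 105--112.

\bibitem{Cop} D.~Coppersmith, An approximate Fourier transform useful in quantum factoring, arXiv:quant-ph/0201067 (2002).

\end{thebibliography}

\end{document}
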